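\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Meta-Gradient Step-Size Adaptation:\\ The Critical Meta Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-gradient methods, such as Sutton's Incremental Delta-Bar-Delta (IDBD), tune the
step size of stochastic gradient descent online, using the derivative of the iterates
with respect to the step size. They are known to be very sensitive to their own
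parameter, the meta step size. We determine for which values of this parameter they
converge. For a smooth strongly convex objective with one adapted step size, and for a
separable objective with one step size per block, there is a sharp threshold, given
explicitly by the Hessian and the gradient covariance at the optimum. Below the
threshold, a warm-started run converges with high probability, its squared error is
$O(1/n)$, and its step sizes are of order $1/n$ although no schedule is imposed. Above
the threshold, the probability of converging to the optimum is zero from every initial
state. For IDBD in linear regression with uncorrelated features and noise variance
$\sigma^2$, the threshold is $4/(3\sigma^2)$. Both directions rest on an exact identity
linking the step size to the squared norm of the derivative process. Estimating the
threshold gives a normalized meta step size whose admissible range is the same for all
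problems in the class.

\medskip
\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, derivative process,
meta-gradient, IDBD, step-size adaptation, phase transition
\end{abstract}

\section{Introduction}

Let $G(\theta)=\EE[g(\theta,X)]$ be a strongly convex risk on $\RR^d$ with minimizer
$\theta^*$, and let $X_1,X_2,\ldots$ be independent copies of $X$. Stochastic gradient
descent (SGD) estimates $\theta^*$ through
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k).
\end{equation}
A long-standing proposal for choosing $\gamma$ is to learn it by gradient descent too.
The derivative $h_k=\partial\theta_k/\partial\log\gamma$ obeys a linear recursion that
can be run alongside \eqref{eq:sgd}, and the derivative of the next loss with respect to
$\log\gamma$ is $\nabla g(\theta_k,X_{k+1})^\top h_k$.

To allow several step sizes, split $\theta=(\theta^1,\ldots,\theta^J)$ into blocks.
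Write $\xi_k^j=\nabla_jg(\theta_{k-1},X_k)$ for the $j$-th block of the gradient and
$K_k^j=\nabla^2_{jj}g(\theta_{k-1},X_k)$ for the $j$-th diagonal block of the Hessian.
Given constant \emph{meta step sizes} $\eta_j>0$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
\gamma_k^j&=\gamma_{k-1}^j\exp\big(-\eta_j\langle\xi_k^j,h_{k-1}^j\rangle\big),\\
\theta_k^j&=\theta_{k-1}^j-\gamma_k^j\xi_k^j,\\
h_k^j&=(I-\gamma_k^jK_k^j)h_{k-1}^j-\gamma_k^j\xi_k^j .
\end{aligned}
\end{equation}
With one block per coordinate and the squared loss, this is the Incremental
Delta-Bar-Delta (IDBD) algorithm of \citet{sutton92}. With a single block, it is the
method of \citet{masse15} with its damping factors held constant. The same principle
underlies stochastic meta-descent \citep{schraudolph99}, real-time hyperparameter
optimization \citep{franceschi17} and meta-gradient reinforcement learning \citep{xu18};
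see \citet{sutton22} for a history. This paper asks for which meta step sizes
\eqref{eq:alg} finds $\theta^*$.

The question matters because $\eta_j$ is hard to set. \citet{mahmood12} documented its
sensitivity and proposed heuristic normalizations. \citet{degris24} found that rescaling
the targets of a tracking task moves the best meta step size of IDBD by five orders of
magnitude, and they list this sensitivity among the open questions about the method.
Existing theory concerns other regimes. The adaptive step-size rules of
\citet{benveniste90} were analyzed by \citet{kushner95} as the meta step size tends to
zero, with the step size confined to an interval. Hypergradient descent \citep{baydin18}
differentiates through one step only, and the guarantees of \citet{chu25} for it assume
exact gradients. When $\gamma$ is fixed, \eqref{eq:sgd} contracts to a stationary law
\citep{dieuleveut20}, and its derivative process also has a stationary limit
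\citep{li26}. Once the derivative is fed back, however, $\gamma_k$ changes on the same
time scale as the error. The system cannot then be treated as a slowly varying family
of stationary chains. We know of no earlier result that locates the boundary between
convergence and failure.

We show that this boundary is sharp and explicit. Let $H_j$ and $\Sigma_j$ be the
Hessian of $G$ and the covariance of the stochastic gradient at $\theta^*$, both
restricted to block $j$, and put
\begin{equation}\label{eq:crit}
\eta_j^*=\min_{|w|=1}\frac{4\,w^\top H_jw}{2\,w^\top\Sigma_jw+\tr\Sigma_j}.
\end{equation}
Suppose that $G$ is a sum over the blocks, which is no restriction when $J=1$. Start
from $h_0=0$ and a common step size $\gamma_0$. Then
\begin{equation}\label{eq:dichotomy}
\PP(\theta_n\to\theta^*)\
\begin{cases}
\ \ge 1-C(\gamma_0+|\theta_0-\theta^*|^2),&\text{if }\eta_j<\eta_j^*\text{ for all }j,\\
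\ =0,&\text{if }\eta_j>\eta_j^*\text{ for some }j.
\end{cases}
\end{equation}
In the first case the squared error has the parametric order $1/n$. The second case
does not come from steps that are too large. We show that the step size can collapse at
a geometric rate and leave the iterate at a wrong point, and that this danger does not
diminish as the iterate approaches $\theta^*$.

\textit{Contributions.} (i) We find a nearly conserved quantity of \eqref{eq:alg} whose
sign determines whether the step size can collapse (Section~\ref{sec:barrier}). (ii) We
prove both halves of \eqref{eq:dichotomy} for the discrete-time algorithm and general
smooth losses, with rates throughout the subcritical range, and obtain the threshold
$4/(3\sigma^2)$ for IDBD (Section~\ref{sec:theory}). (iii) We give a data-driven choice
of the meta step size that is valid from any initial point
(Section~\ref{sec:calibration}). Proofs of the theorems are in Appendix~\ref{sec:proofs}.

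\textit{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the
operator norm, and $\lambda_{\min}$ for the smallest eigenvalue. The letters $c,C$ denote
positive constants that may change between occurrences. They may depend on the problem
and on the $\eta_j$, but not on time or, unless stated otherwise, on the initial state.
We write $a\asymp b$ if $cb\le a\le Cb$.

\section{The Derivative Process under Feedback}\label{sec:barrier}

We work under the following conditions.

\begin{assumption}[Convexity]\label{a:convex}
$G(\theta)=\sum_{j=1}^JG_j(\theta^j)$, and each $G_j$ is $\mu$-strongly convex for some
$\mu>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Almost surely, $g(\cdot,X)$ is twice continuously differentiable,
$\sup_\theta\|\nabla^2g(\theta,X)\|\le L$, and $|\nabla g(\theta^*,X)|\le L$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
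Each $\Sigma_j=\EE[\nabla_jg(\theta^*,X)\nabla_jg(\theta^*,X)^\top]$ is positive definite.
\end{assumption}

Assumption~\ref{a:convex} concerns only the risk. The sample losses need not be convex
or separable. With bounded data, Assumption~\ref{a:smooth} holds for least squares and
for ridge-penalized logistic regression. It implies that $G$ is twice continuously
differentiable, and we set $H_j=\nabla^2G_j(\theta^{*j})$. The law of $X$ may be
discrete, so sampling with replacement from a finite data set is included.

\begin{definition}[Critical meta step size]
Let
\begin{equation}\label{eq:D}
D_j=H_j-\frac{\eta_j}{2}\Sigma_j-\frac{\eta_j}{4}(\tr\Sigma_j)I .
\end{equation}
Block $j$ is \emph{subcritical} if $\lambda_{\min}(D_j)>0$ and \emph{supercritical} if
$\lambda_{\min}(D_j)<0$. By \eqref{eq:crit}, these conditions are equivalent to
$\eta_j<\eta_j^*$ and $\eta_j>\eta_j^*$, respectively.
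\end{definition}

To see where $D_j$ comes from, fix a block, drop its index, and define
\begin{equation}\label{eq:Y}
Y_k=\gamma_k-\frac{\eta}{2}|h_k|^2 .
\end{equation}
The gradient noise enters the two terms of $Y_k$ in the same way, and it cancels to
first order. This resembles the balancedness invariants of gradient flow in linear
networks \citep{arora18}.

\begin{lemma}[Balance identity]\label{lem:identity}
Let $\omega_k=\eta\,\xi_k^\top h_{k-1}$. Then
\begin{equation}\label{eq:identity}
Y_k-Y_{k-1}=\gamma_k\Big\{\eta\,h_{k-1}^\top K_kh_{k-1}-(e^{\omega_k}-1-\omega_k)
-\frac{\eta\gamma_k}{2}|\xi_k+K_kh_{k-1}|^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\gamma_k-\gamma_{k-1}=\gamma_k(1-e^{\omega_k})$ and
$h_k=h_{k-1}-\gamma_k(\xi_k+K_kh_{k-1})$. Expand $|h_k|^2$ and substitute into
\eqref{eq:Y}.
\end{proof}

Near the optimum, the leading term of the conditional mean of \eqref{eq:identity} is
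\[
\eta\gamma\big\{h^\top Dh-\tfrac12Y\tr\Sigma\big\}.
\]
In a subcritical block, this drift points into $\{Y>0\}$ along the surface $\{Y=0\}$. The
inequality $\gamma>\eta|h|^2/2$ then acts as a barrier: the step size cannot become small
while the iterate is still sensitive to it. In a supercritical block, the barrier can be
crossed along a negative direction of $D$.

\begin{remark}[Variants]\label{rem:variants}
The proofs of Theorems~\ref{thm:sub} and~\ref{thm:super} use three properties of $K_k^j$.
It is a function of the current state and $X_k$; its norm is at most $L$; and its
conditional mean tends to $H_j$ as $(\theta,h^j,\gamma^j)\to(\theta^*,0,0)$. They
therefore cover Sutton's original rule, in which $1-\gamma_k^jK_k^j$ is replaced by its
positive part. For $J=1$ they also cover the Hessian-free update
$h_k=h_{k-1}-\gamma_k\nabla g(\theta_{k-1}+h_{k-1},X_k)$ of \citet{masse15}, for which
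$K_k=\int_0^1\nabla^2g(\theta_{k-1}+th_{k-1},X_k)\,dt$.
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Convergence below the Critical Value}

\begin{theorem}[Subcritical convergence]\label{thm:sub}
Let Assumptions~\ref{a:convex}--\ref{a:noise} hold, and suppose that $\eta_j<\eta_j^*$
for all $j$. There is a constant $C$ with the following property. For any
$\theta_0\in\RR^d$ and $\gamma_0>0$, run \eqref{eq:alg} from $\gamma_0^j=\gamma_0$ and
$h_0^j=0$. Then there is an event $\mathcal A$ with
\[
\PP(\mathcal A)\ge1-C(\gamma_0+|\theta_0-\theta^*|^2)
\]
on which $\theta_n\to\theta^*$ almost surely, and for every $j$,
\begin{equation}\label{eq:rates}
\limsup_{n\to\infty}n\,\EE\big[(|\theta_n-\theta^*|^2+\gamma_n^j)\one_{\mathcal A}\big]\le C,
\qquad
\limsup_{n\to\infty}\EE\Big[\frac{\one_{\mathcal A}}{n\gamma_n^j}\Big]\le C .
\end{equation}
The constant can be chosen uniformly for $(\eta_j)$ in a compact subset of
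$\prod_j(0,\eta_j^*)$.
\end{theorem}

By \eqref{eq:rates}, the step sizes have exact order $1/n$ in probability on
$\mathcal A$. For a prescribed schedule $c/n$, the error rate $1/n$ requires
$2c\lambda_{\min}(H_j)>1$. The adaptive algorithm meets the analogous requirement on its
own. Measured against the cumulative step size, $Y$ decays at rate at most about
$\eta\tr\Sigma/2$, and subcriticality forces this to be less than $2\lambda_{\min}(H)$.

\subsection{Failure above the Critical Value}

We say that block $j$ \emph{freezes} if $\gamma_n^j$ tends to zero at a geometric rate and
$\theta_n^j$ converges to a point other than $\theta^{*j}$.

\begin{theorem}[Supercritical failure]\label{thm:super}
Let Assumptions~\ref{a:convex}--\ref{a:noise} hold, and suppose that $\eta_j>\eta_j^*$
for some $j$.
\begin{itemize}
\item[(i)] For all $\theta_0$, all $h_0$ and all positive initial step sizes,
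$\PP(\theta_n\to\theta^*)=0$.
\item[(ii)] Let $J=1$. For every $B\ge1$ there are $p,\bar\gamma>0$ such that the
algorithm freezes with probability at least $p$ whenever $h_0=0$,
$\gamma_0\le\bar\gamma$ and $|\theta_0-\theta^*|\le B\sqrt{\gamma_0}$.
\end{itemize}
\end{theorem}

Part (i) applies even to a run started at $\theta^*$ with an arbitrarily small step
size. Part (ii) exhibits the mechanism. After the barrier is crossed, the algorithm can
reach a state in which $\gamma$ is tiny and $h^\top\nabla G(\theta)>0$. The meta-gradient
then calls for a smaller step. But $\theta$ and $h$ move at a speed proportional to
$\gamma$, so this signal is never revised.

\subsection{Linear Regression}

Let $X=(x,y)$ be bounded, with $y=x^\top\theta^*+\zeta$, $\EE[\zeta\mid x]=0$ and
$\EE[\zeta^2\mid x]=\sigma^2>0$. Take $g(\theta,X)=(y-x^\top\theta)^2/2$, and assume that
$H=\EE[xx^\top]$ is positive definite. Then $\Sigma_j=\sigma^2H_j$, and evaluating
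\eqref{eq:crit} gives the following.

\begin{corollary}[Explicit thresholds]\label{cor:idbd}
\begin{itemize}
\item[(i)] If $H$ is diagonal, Theorems~\ref{thm:sub} and~\ref{thm:super} apply to IDBD,
and every coordinate has the critical value
\[
\eta^*=\frac{4}{3\sigma^2}.
\]
\item[(ii)] For arbitrary $H$, they apply to the algorithm with a single step size, and
\[
\eta^*=\frac{4}{\sigma^2\{2+\tr H/\lambda_{\min}(H)\}}.
\]
\end{itemize}
\end{corollary}

The threshold for IDBD depends neither on the dimension nor on the scales of the
features. Multiplying the targets by $10$ divides it by $100$.

\begin{remark}[Scope]
The proof of Theorem~\ref{thm:super}(i) needs only the supercritical block to decouple
from the rest of $G$. Hence IDBD also fails for $\eta>4/(3\sigma^2)$ in any model as
above that has an intercept and centered, arbitrarily correlated covariates. We do not
determine the exact threshold when $G$ couples blocks with different step sizes, and we
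do not treat $\eta_j=\eta_j^*$, unbounded data or drifting targets.
\end{remark}

\section{Online Calibration}\label{sec:calibration}

Theorem~\ref{thm:sub} calls for an initial point near $\theta^*$ and some knowledge of
$\eta_j^*$. One preliminary run supplies both. From any $\theta_0$, take
$n_0=\lceil\gamma_0^{-2}\rceil$ steps of \eqref{eq:sgd} with step size $\gamma_0$, and
accumulate
\[
\widehat H_j=\frac1{n_0}\sum_{k=1}^{n_0}\nabla^2_{jj}g(\theta_{k-1},X_k),\qquad
\widehat\Sigma_j=\frac1{n_0}\sum_{k=1}^{n_0}\xi_k^j(\xi_k^j)^\top .
\]
Let $\widehat\eta_j$ be the value of \eqref{eq:crit} at these matrices, or $1$ if that
value is not a positive number. Then start \eqref{eq:alg} on the remaining samples from
$\theta_{n_0}$, with step sizes $\gamma_0$, with $h=0$, and with
$\eta_j=\alpha\widehat\eta_j$ for a fixed $\alpha>0$.

\begin{corollary}[Normalized meta step size]\label{cor:calibration}
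Under Assumptions~\ref{a:convex}--\ref{a:noise}, for every $\theta_0\in\RR^d$,
\[
\lim_{\gamma_0\to0}\PP(\theta_n\to\theta^*)=
\begin{cases}1,&0<\alpha<1,\\0,&\alpha>1.\end{cases}
\]
\end{corollary}

For IDBD the calibration needs two running sums per coordinate. If the targets and
$\theta_0$ are multiplied by a common factor, the resulting step sizes are unchanged
whenever the estimates are well defined.

\begin{thebibliography}{99}
\small
\bibitem[Arora et al.(2018)]{arora18}
Arora, S., Cohen, N. and Hazan, E. (2018). On the optimization of deep networks: implicit
acceleration by overparameterization. \emph{ICML}.

\bibitem[Baydin et al.(2018)]{baydin18}
Baydin, A. G., Cornish, R., Mart\'inez Rubio, D., Schmidt, M. and Wood, F. (2018). Online
learning rate adaptation with hypergradient descent. \emph{ICLR}.

\bibitem[Benveniste et al.(1990)]{benveniste90}
Benveniste, A., M\'etivier, M. and Priouret, P. (1990). \emph{Adaptive Algorithms and
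Stochastic Approximations}. Springer.

\bibitem[Chu et al.(2025)]{chu25}
Chu, Y.-C., Gao, W., Ye, Y. and Udell, M. (2025). Provable and practical online learning
rate adaptation with hypergradient descent. \emph{ICML}.

\bibitem[Degris et al.(2024)]{degris24}
Degris, T., Javed, K., Sharifnassab, A., Liu, Y. and Sutton, R. (2024). Step-size
optimization for continual learning. arXiv:2401.17401.

\bibitem[Dieuleveut et al.(2020)]{dieuleveut20}
Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step
size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 1348--1382.

\bibitem[Franceschi et al.(2017)]{franceschi17}
Franceschi, L., Donini, M., Frasconi, P. and Pontil, M. (2017). Forward and reverse
gradient-based hyperparameter optimization. \emph{ICML}, 1165--1173.

\bibitem[Kushner and Yang(1995)]{kushner95}
Kushner, H. J. and Yang, J. (1995). Analysis of adaptive step-size SA algorithms for
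parameter tracking. \emph{IEEE Trans. Automat. Control} 40, 1403--1410.

\bibitem[Li et al.(2026)]{li26}
Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a
nonlinear time series perspective. arXiv:2610.20894.

\bibitem[Mahmood et al.(2012)]{mahmood12}
Mahmood, A. R., Sutton, R. S., Degris, T. and Pilarski, P. M. (2012). Tuning-free
step-size adaptation. \emph{ICASSP}, 2121--2124.

\bibitem[Mass\'e and Ollivier(2015)]{masse15}
Mass\'e, P.-Y. and Ollivier, Y. (2015). Speed learning on the fly. arXiv:1511.02540.

\bibitem[Pemantle(1990)]{pemantle90}
Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic
approximations. \emph{Ann. Probab.} 18, 698--712.

\bibitem[Schraudolph(1999)]{schraudolph99}
Schraudolph, N. N. (1999). Local gain adaptation in stochastic gradient descent.
\emph{ICANN}, 569--574.

\bibitem[Stroock and Varadhan(1972)]{stroock72}
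Stroock, D. W. and Varadhan, S. R. S. (1972). On the support of diffusion processes with
applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp.} 3,
333--359.

\bibitem[Sutton(1992)]{sutton92}
Sutton, R. S. (1992). Adapting bias by gradient descent: an incremental version of
delta-bar-delta. \emph{AAAI}, 171--176.

\bibitem[Sutton(2022)]{sutton22}
Sutton, R. S. (2022). A history of meta-gradient: gradient methods for meta-learning.
arXiv:2202.09701.

\bibitem[Xu et al.(2018)]{xu18}
Xu, Z., van Hasselt, H. and Silver, D. (2018). Meta-gradient reinforcement learning.
\emph{NeurIPS}, 2396--2407.
\end{thebibliography}

\appendix
\section{Postponed Proofs}\label{sec:proofs}

\subsection{One-Step Expansions}

The \emph{state} of the algorithm is the collection of all $(\theta^j,h^j,\gamma^j)$. It
is a time-homogeneous Markov chain for the filtration
$\mathcal F_k=\sigma(X_1,\ldots,X_k)$. We fix a block $j$ and drop its index, except that
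$\theta$ always denotes the full parameter. Put
\begin{gather*}
z=\theta^j-\theta^{*j},\qquad u=h-z,\qquad m(z)=\nabla G_j(\theta^{*j}+z),\\
V^2=|z|^2+|h|^2,\qquad s=\gamma+V^2,\qquad \tau=\tr\Sigma .
\end{gather*}
The map $m$ is $L$-Lipschitz, $z^\top m(z)\ge\mu|z|^2$, and $m(z)=Hz+o(|z|)$.

For a quantity $F$, let $F'$ be its value after one step and $\Delta F=F'-F$. The symbol
$\E$ denotes conditional expectation given the current state. A term is $o(F)$ if its
norm is at most $F$ times a deterministic function that tends to zero with
$|\theta-\theta^*|+|h|+\gamma$.

\begin{lemma}\label{lem:step}
If $|\theta-\theta^*|+|h|+\gamma\le1$, then
\begin{equation}\label{eq:increments}
|\Delta z|+|\Delta h|\le C\gamma,\qquad |\Delta\gamma|+|\Delta u|\le C\gamma|h|,\qquad
|\Delta Y|\le C\gamma(\gamma+|h|^2).
\end{equation}
Both $\E[\Delta z\Delta z^\top]$ and $\E[\Delta h\Delta h^\top]$ equal
$\gamma^2\{\Sigma+o(1)\}$. Moreover,
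\begin{align}
\E\Delta z&=\gamma\{-Hz+\eta\Sigma h+o(V)\},\qquad
\E\Delta u=\gamma\{-Hh+o(V)\},\label{eq:dz}\\
\E\Delta\gamma&=\gamma\{-\eta h^\top m(z)+\tfrac12\eta^2h^\top\Sigma h+o(V^2)\},
\label{eq:dgamma}\\
\E\Delta Y&=\eta\gamma\{h^\top(H-\tfrac12\eta\Sigma)h-\tfrac12\tau\gamma+o(\gamma+|h|^2)\}
\notag\\
&=\eta\gamma\{h^\top Dh-\tfrac12\tau Y+o(\gamma+|h|^2)\}.\label{eq:dY}
\end{align}
\end{lemma}

\begin{proof}
In this region $|\xi|\le2L$ and $\|K\|\le L$. Assumption~\ref{a:convex} gives
$\E\xi=m(z)$, and dominated convergence gives $\E[\xi\xi^\top]=\Sigma+o(1)$ and
$\E K=H+o(1)$. With $\omega=\eta\xi^\top h=O(|h|)$, we have
\[
\gamma'=\gamma\{1-\omega+\omega^2/2+O(|h|^3)\},\qquad
\Delta z=-\gamma'\xi,\qquad \Delta u=-\gamma'Kh .
\]
These yield the claims for $\gamma,z,u$ and $h=z+u$. The claims for $Y$ follow from
\eqref{eq:identity} and $e^\omega-1-\omega=\omega^2/2+O(|h|^3)$. The last equality uses
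$\gamma=Y+\eta|h|^2/2$.
\end{proof}

Expanding squares with Lemma~\ref{lem:step}, we obtain
\begin{align}
\tfrac12\E\Delta|z|^2&=\gamma\{-z^\top Hz+\eta z^\top\Sigma h+\tfrac12\tau\gamma+o(s)\},
\label{eq:z2}\\
\tfrac12\E\Delta(|h|^2+|u|^2)&=\gamma\{-h^\top(2H-\eta\Sigma)h+\tfrac12\tau\gamma+o(s)\}.
\label{eq:hu2}
\end{align}
In \eqref{eq:hu2}, the terms $h^\top Hz$ from $|h|^2$ and $|u|^2$ have cancelled.

\subsection{Proof of Theorem~\ref{thm:sub}}

Let $\lambda=\lambda_{\min}(D)>0$, $\nu=\lambda_{\min}(H)$ and $a=\eta\tau/2$. By
\eqref{eq:D}, $a<2\nu$. We can thus fix $\kappa\in(0,1)$ with
\begin{equation}\label{eq:kappa}
(2+\kappa)(a+2\kappa)\le4\nu-4\kappa .
\end{equation}
At a state with $Y>0$, define
\[
\rho=\gamma/Y\ge1,\qquad \Psi=\gamma^2/Y=\gamma\rho .
\]
Then $Y\le\gamma\le\Psi$, $|h|^2\le2\gamma/\eta$ and $\eta|h|^2/Y=2(\rho-1)$. All
one-step inequalities in this proof are asserted at states where $Y>0$ and
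$|\theta-\theta^*|+\Psi$ is sufficiently small, and $o(\cdot)$ now refers to this
quantity tending to zero.

\medskip\noindent\textit{Step 1: an energy.} For $b>0$, let
\[
\Phi=\frac Y\eta+\frac38(|h|^2+|u|^2)+\frac b2|z|^2 .
\]
Since $Y>0$, we have $\Phi\asymp s$. By \eqref{eq:dY}--\eqref{eq:hu2},
\[
\frac{\E\Delta\Phi}{\gamma}
=-\frac12h^\top\Big(H-\frac\eta2\Sigma\Big)h-\frac{\tau\gamma}8
+b\Big(-z^\top Hz+\eta z^\top\Sigma h+\frac{\tau\gamma}2\Big)+o(s).
\]
Here $H-\eta\Sigma/2\succeq\lambda I$ and $\eta z^\top\Sigma h\le\nu|z|^2/2+C|h|^2$.
Fixing $b$ small enough gives
\begin{equation}\label{eq:energy}
\E\Delta\Phi\le-c\gamma s .
\end{equation}

\noindent\textit{Step 2: the barrier.} By \eqref{eq:increments}, $|\Delta Y|/Y\le C\Psi$.
In particular $Y'\ge Y/2>0$ and $|Y/Y'-1|\le C\gamma\rho$. Since
$Y/Y'-1=-\Delta Y/Y+O(\Psi^2)$ and $\Psi^2=o(\gamma\rho)$, equation \eqref{eq:dY} yields
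\begin{equation}\label{eq:invY}
\E[Y/Y'-1]\le\gamma\{a-2\lambda(\rho-1)+o(\rho)\}.
\end{equation}
If a positive quantity $F$ satisfies $F'/F=1+o(1)$, then
$(F'/F)(Y/Y')=F'/F+(Y/Y'-1)+o(\gamma\rho)$. Bounding $o(\rho)$ by
$\kappa+\lambda(\rho-1)$, we get
\begin{equation}\label{eq:product}
\E\Big[\frac{F'}F\frac Y{Y'}\Big]\le\E\Big[\frac{F'}F\Big]
+\gamma\{a+\kappa-\lambda(\rho-1)\}.
\end{equation}
Take $F=\gamma^2$. As $\E e^{-2\omega}=1+O(|h||z|+|h|^2)=1+O(\sqrt{\gamma s})$ and
$\gamma\le\sqrt{\gamma s}$,
\[
\E\Delta\Psi\le C\Psi\sqrt{\gamma s}-\lambda\Psi^2\le C\gamma s-\lambda\Psi^2/2 .
\]
Combine this with \eqref{eq:energy}. For a small fixed $b_1>0$, the function
$W=\Phi+b_1\Psi$ satisfies
\begin{equation}\label{eq:W}
\E\Delta W\le-c\Psi^2,\qquad W\asymp|z|^2+\Psi,\qquad W'/W=1+o(1).
\end{equation}
The last relation holds because $|\Delta\Phi|\le C\gamma\sqrt s$ and
$|\Delta\Psi|\le C\Psi(|h|+\Psi)$.

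Let $\overline W$ be the sum of $W$ over the blocks. Choose $w_0>0$ so small that the
one-step inequalities of this proof hold in every block when all the $Y$'s are positive
and $\overline W<w_0$. Put $T=\inf\{k:\overline W_k\ge w_0\}$ and
$\mathcal A=\{T=\infty\}$. Initially $Y=\Psi=\gamma_0$. By induction, $Y_k>0$ in every
block for $k\le T$, and $\overline W_{k\wedge T}$ is a nonnegative supermartingale. Hence
\[
\PP(\mathcal A^c)\le\overline W_0/w_0\le C(\gamma_0+|\theta_0-\theta^*|^2).
\]

\noindent\textit{Step 3: the rates.} Taking $F=1$ in \eqref{eq:product} gives
\[
\E\Delta(1/Y)\le\rho\{a+\kappa-\lambda(\rho-1)\}\le C .
\]
Thus $\EE[\one_{\mathcal A}/\gamma_n]\le\EE[1/Y_{n\wedge T}]\le1/\gamma_0+Cn$, which is
the second bound in \eqref{eq:rates}.

For the first bound, we weight $W$ by a power of $U_k=1/Y_k+\kappa k$. With
$q=1/(YU)\in(0,1]$, we have $U'/U=1+q(Y/Y'-1+\kappa Y)$, and so
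\[
(U'/U)^{1+\kappa}=1+(1+\kappa)q\{Y/Y'-1+\kappa Y+o(\gamma\rho)\}.
\]
For any positive $F$ with $F'/F=1+o(1)$, it follows from \eqref{eq:invY} that
\begin{align}
\E\Big[\frac{F'}F\Big(\frac{U'}U\Big)^{1+\kappa}\Big]-\E\Big[\frac{F'}F\Big]
&\le(1+\kappa)q\gamma\{a+2\kappa-\lambda(\rho-1)\}\notag\\
&\le\min\{(1+\kappa)(a+2\kappa)\gamma,\ C/U\},\label{eq:weight}
\end{align}
where the second entry of the minimum uses $q\gamma=\rho/U$. With $F=W$ this gives
\begin{equation}\label{eq:WU}
\E\Delta(WU^{1+\kappa})\le U^{1+\kappa}(-c\Psi^2+CW/U).
\end{equation}

We also need a negative term of order $|z|^4$. Let $N=|z|^2+Y$ and $Q=N^2/Y$. By
\eqref{eq:increments}, \eqref{eq:z2} and $|h|^2\le2\gamma/\eta$,
\[
\E\Delta N\le-(2\nu-\kappa)\gamma N+C\gamma^2,\qquad
|\Delta N|\le C\gamma(|z|+\gamma)\le C\gamma\sqrt N .
\]
The last step uses $\gamma^2=\Psi Y\le N$. Therefore $|\Delta N|/N\le C\sqrt\Psi$ and
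\[
\E[(N'/N)^2]\le1-(4\nu-2\kappa)\gamma+C\gamma^2/N .
\]
Apply \eqref{eq:product} with $F=N^2$, and then \eqref{eq:weight} with $F=Q$. By
\eqref{eq:kappa} and $\gamma Q\ge N^2$,
\begin{equation}\label{eq:QU}
\E\Delta(QU^{1+\kappa})\le U^{1+\kappa}(-2\kappa\gamma Q+CN\Psi)
\le U^{1+\kappa}(-\kappa N^2+C\Psi^2).
\end{equation}
Set $R=(W+b_2Q)U^{1+\kappa}$, with $b_2>0$ small. Since $W\asymp N+\Psi$, inequalities
\eqref{eq:WU} and \eqref{eq:QU} imply
\[
\E\Delta R\le U^{1+\kappa}(-cW^2+CW/U)\le CU^{\kappa-1}.
\]
For $k<T$ we have $Y_k\le1$, so $U_k\ge\kappa(k+1)$. Summing over $k$ gives
$\EE R_{n\wedge T}\le R_0+Cn^\kappa$, and hence
\[
\EE[W_n\one_{\mathcal A}]\le C/n+CR_0/n^{1+\kappa}.
\]
Summing over the blocks proves the first bound in \eqref{eq:rates}. On $\mathcal A$, the
sequence $\overline W_n$ converges almost surely, and its limit is zero by Fatou's lemma.
Finally, the constants depend on $\eta$ only through upper and lower bounds on $\eta$ and
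a lower bound on $\lambda$. This gives the stated uniformity. \qed

\subsection{Proof of Theorem~\ref{thm:super}}

Fix a supercritical block. For $\ell>0$, let
\begin{gather*}
T_\ell=\inf\{k\ge0:|\theta_k-\theta^*|>\ell\},\qquad
\mathcal C=\{\theta_k\to\theta^*,\ \gamma_k\to0\},\\
\mathcal C_\ell=\mathcal C\cap\{T_\ell=\infty\}\cap\{\textstyle\sup_k\gamma_k\le\ell\}.
\end{gather*}
Call a set of states \emph{avoided} if, for some $\ell,c>0$, the probability of
$\mathcal C_\ell$ is at most $1-c$ from every state in the set. We use the following
zero--one argument, of a kind familiar from non-convergence results such as
\citet{pemantle90}:
\begin{equation}\label{eq:avoid}
\text{almost surely on $\mathcal C$, an avoided set is visited only finitely often.}
\end{equation}
Indeed, let $E_n$ be the event that $\mathcal C_\ell$ occurs for the chain shifted by
$n$. These events increase to $\mathcal C$. For $k\ge n$ we have
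$\PP(E_k\mid\mathcal F_k)\ge\PP(E_n\mid\mathcal F_k)$, and the right side tends to $1$ on
$E_n$ by L\'evy's zero--one law. The Markov property now gives \eqref{eq:avoid}.

We exhibit three families of avoided sets, and then show that no convergent trajectory
can stay outside all of them.

\begin{lemma}[Derivative bounded away from zero]\label{lem:annulus}
For each $r\ge1$, the set $\{1/r\le|h|\le r\}$ is avoided.
\end{lemma}

\begin{proof}
Constants here may depend on $r$. Let $S$ be the first time that
$|h|\notin[1/(2r),2r]$, or $\gamma>\ell$, or $|\theta-\theta^*|>\ell$. We may assume
$S>0$. Before $S$, the variable $\omega$ is bounded, $|\E\omega|\le C|z|$ and, for small
$\ell$, $\E\omega^2\ge c$. As $e^{-t}\ge1-t+ct^2$ on bounded intervals, for small $\ell$
we have
\begin{equation}\label{eq:convex}
\E e^{-\omega}\ge1+c,\qquad \E e^{-\omega/4}\ge1+c .
\end{equation}
So $\E\Delta\gamma\ge c\gamma$ before $S$. Since $\gamma_{k\wedge S}\le C\ell$, optional
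stopping gives $\EE\sum_{k<S}\gamma_k\le C\ell$. Also $|\Delta h|\le C\gamma$ before $S$.
By Markov's inequality, the probability that $S<\infty$ and $|h_S|\notin[1/(2r),2r]$ is
at most $C\ell\le1/2$.

It remains to show that $\mathcal C\cap\{S=\infty\}$ is null. Let $F=\gamma+|z|^2$ and
$t=\gamma/F\in(0,1]$. Before $S$,
\[
F'/F=1-t+te^{-\omega}+O(t\sqrt F).
\]
The main term is bounded away from zero. By concavity of the logarithm and of the fourth
root,
\[
\log(F'/F)\ge-t\omega-Ct\sqrt F,\qquad
(F'/F)^{1/4}\ge1+t(e^{-\omega/4}-1)-Ct\sqrt F .
\]
With \eqref{eq:convex} and $|\E\omega|\le C\sqrt F$, this yields
\[
\E\Delta(\log F+F^{1/4})\ge t(cF^{1/4}-C\sqrt F)\ge0
\]
for small $\ell$. Thus $\log F+F^{1/4}$, stopped at $S$, is a submartingale bounded from
above. It has a finite limit almost surely, which excludes $F_k\to0$ on $\{S=\infty\}$.
\end{proof}

\begin{lemma}[The trap]\label{lem:trap}
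For each $\delta>0$ there is $\varepsilon_\delta\in(0,1/2)$ such that the following holds
for all small $\ell$. From every state in
\[
\mathcal T_\delta=\{h^\top m(z)\ge\delta V^2,\ \gamma\le\varepsilon_\delta V^2\},
\]
with probability at least $1/2$ we have $V_k\le2V_0$ for all $k\le T_\ell$, and the block
freezes if $T_\ell=\infty$. In particular, $\mathcal T_\delta$ is avoided.
\end{lemma}

\begin{proof}
Constants here may depend on $\delta$, but not on $\varepsilon=\varepsilon_\delta$ or
$\ell$. Put $v=V_0$. We may assume $T_\ell>0$, so that $v\le L\ell/\delta$ is small. Let
$d_k=|z_k-z_0|+|h_k-h_0|$. Choose $c_0\in(0,1)$ so that $d_k\le c_0v$ implies
$h_k^\top m(z_k)\ge\delta v^2/2$. It also implies $V_k\le2v$. Set
$S=T_\ell\wedge\inf\{k:d_k>c_0v\}$.

Before $S$, we have $\E\omega\ge\eta\delta v^2/2$ and $|\omega|\le Cv$. By Hoeffding's
lemma, there is $t>0$, independent of $v$, with
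$\E e^{-t\omega}\le\exp(-t\eta\delta v^2/4)$. Hence
$\{\gamma_k\exp(\eta\delta v^2k/4)\}^t$, stopped at $S$, is a supermartingale. Let $S_1$
be the first $k$ with
\[
\gamma_k>4^{1/t}\gamma_0\exp(-\eta\delta v^2k/4).
\]
The maximal inequality gives $\PP(S_1\le S,\ S_1<\infty)\le1/4$. By the definition of
$S_1$,
\[
\sum_{k<S_1}\gamma_k\le C\gamma_0/v^2\le C\varepsilon,\qquad
\sum_{k<S_1}\gamma_k^2\le C\gamma_0^2/v^2\le C\varepsilon^2v^2 .
\]
Before $S\wedge S_1$, the increments of $z$ and $h$ have size $O(\gamma)$ and conditional
mean $O(\gamma v)$, by Lemma~\ref{lem:step}. Doob's inequality therefore gives
$\EE\sup_{k\le S\wedge S_1}d_k^2\le C\varepsilon^2v^2$. Fix $\varepsilon$ so small that
$\sup_{k\le S\wedge S_1}d_k\le c_0v$ with probability at least $3/4$.

Outside the two exceptional events, $S=T_\ell$ and $d_k\le c_0v$ for all $k\le T_\ell$. If
also $T_\ell=\infty$, then $S_1=\infty$. In that case $\gamma_k$ decays geometrically and
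$z_k$ converges. Its limit is nonzero because $h_k^\top m(z_k)\ge\delta v^2/2$ and
$|h_k|\le2v$.
\end{proof}

To lead the chain into the trap we need a discrete form of the support theorem for
diffusions \citep{stroock72}. We include the standard test-function proof.

\begin{lemma}[Staying in a tube]\label{lem:tube}
Let $A,r,t>0$. Let $(Z_k)$ be an adapted process in a Euclidean space with $Z_0=0$, and
let $S$ be a stopping time. Suppose that before $S$, with $\E$ conditional on the past,
\[
|\Delta Z|\le Av,\qquad|\E\Delta Z|\le Av^2,\qquad
\E[\Delta Z\Delta Z^\top]\succeq A^{-1}v^2I .
\]
There are $p_0,v_0>0$, depending only on $A,r,t$ and the dimension, such that for
$0<v\le v_0$,
\[
\PP\big(|Z_k|<r\text{ for all }k\le S\wedge\lceil t/v^2\rceil\big)\ge p_0 .
\]
\end{lemma}

\begin{proof}
The function $f(x)=(r^2-|x|^2)_+^4$ has three bounded derivatives. Where
$q=r^2-|x|^2>0$, we have $\nabla f=-8q^3x$ and $\nabla^2f=48q^2xx^\top-8q^3I$. Let $S_1$
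be the minimum of $S$ and the first time that $|Z_k|\ge r$. Before $S_1$, Taylor's
formula gives
\[
\E\Delta f(Z)\ge v^2\{cq^2(r^2-q)-Cq^3\}-Cv^3\ge-Cv^2f(Z)-Cv^3 .
\]
Hence $\EE f(Z_{(k+1)\wedge S_1})\ge(1-Cv^2)\EE f(Z_{k\wedge S_1})-Cv^3$. Iterating up to
$n=\lceil t/v^2\rceil$ yields $\EE f(Z_{n\wedge S_1})\ge cr^8-Cv$. The claim follows
because $f\le r^8$ and $f$ vanishes outside the open ball.
\end{proof}

The next lemma is the only place where supercriticality is used.

\begin{lemma}[Crossing the barrier]\label{lem:cross}
For each $B\ge1$ there are $p,M>0$ such that the following holds for all small $\ell$.
From every state with $V\le B\sqrt\gamma$ and $\gamma\le\ell$, with probability at least
$p$ we have $V_k\le10M\sqrt{\gamma_0}$ for all $k\le T_\ell$, and the block freezes if
$T_\ell=\infty$. In particular, $\{V\le B\sqrt\gamma\}$ is avoided.
\end{lemma}

\begin{proof}
Put $v=\sqrt{\gamma_0}$, and rescale by
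$(\hat z,\hat h,\hat u)=(z,h,u)/v$ and $(\hat\gamma,\hat Y)=(\gamma,Y)/v^2$. Then
\begin{equation}\label{eq:hat}
\hat\gamma=\hat Y+\eta|\hat h|^2/2,\qquad
\hat\gamma_0=1,\qquad|\hat h_0|\le B,\qquad|\hat u_0|\le2B .
\end{equation}
We first take $M$ large, and then $\ell$ small depending on $M$. The constants $c,C$ may
depend on $B$ but not on $M$.

Choose a unit vector $w$ with $w^\top Dw=\lambda_{\min}(D)<0$ and $w^\top\hat h_0\ge0$.
Define a continuous path $\varphi$ with three legs:
\begin{enumerate}
\item it moves linearly from $\hat h_0$ to $\hat h_0+Mw$ in time $M^{-5}$;
\item it rests there for time $M^{-7/2}$;
\item it moves linearly to $0$ in time $M^{-5}$, and stays at $0$ afterwards.
\end{enumerate}
Let $n=\lceil(2M^{-5}+M^{-7/2})/v^2\rceil$ and $Z_k=\hat h_k-\varphi(kv^2)$. Let
$\varepsilon=\varepsilon_{\mu/8}$ be given by Lemma~\ref{lem:trap}. Define $S$ as the
first $k$ at which one of the following occurs:
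\[
\hat\gamma_k\le\varepsilon,\qquad \hat\gamma_k\ge\eta M^2,\qquad
|\hat u_k|>2B+1,\qquad |Z_k|\ge M^{-2},\qquad k=T_\ell .
\]

Before $S$, we have $|\hat h|\le2M$, $|\hat z|\le3M$ and $|\hat Y|\le CM^2$. By
Lemma~\ref{lem:step} and Assumption~\ref{a:noise}, the process $Z$ satisfies the
hypotheses of Lemma~\ref{lem:tube}, with $A$ depending on $M$ but not on the initial
state. So with probability at least $p_0=p_0(M)>0$, we have $|Z_k|<M^{-2}$ for all
$k\le S\wedge n$. Lemma~\ref{lem:step} also shows that before $S$, for small $\ell$,
\begin{equation}\label{eq:hatsteps}
|\Delta\hat u|\le CM^3v^2,\qquad|\Delta\hat Y|\le CM^4v^2,\qquad
\E\Delta\hat Y\le\eta v^2\hat\gamma\{\hat h^\top D\hat h-\tfrac12\tau\hat Y+1\}.
\end{equation}
The martingale part of $\hat Y$, stopped at $S\wedge n$, has variance at most
$CnM^8v^4$, which tends to zero with $\ell$. By Doob's inequality, with probability at
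least $p_0/2$ the process $Z$ stays in the tube and this martingale stays in $[-1,1]$.
We work on that event, at times $k\le S\wedge n$.

By \eqref{eq:hatsteps}, $\hat u$ moves by at most $CM^{-1/2}$ in total. Also $\hat Y$
moves by at most $C/M$ on the first and third legs, and by at most $C\sqrt M$ on the
second. Thus $|\hat u|\le2B+1$, $|\hat Y|\le C\sqrt M$ and, by \eqref{eq:hat},
$\hat\gamma<\eta M^2$. It follows that $V_k\le5Mv$, and that $S\le n$ can occur only
through $\hat\gamma_S\le\varepsilon$ or $S=T_\ell$. If $S=T_\ell\le n$, the conclusion
holds, so suppose otherwise.

On the first leg, $|\varphi|\ge|\hat h_0|$ by the choice of the sign of $w$. Hence
$\hat\gamma\ge1-C/M>\varepsilon$ by \eqref{eq:hat}. On the second leg,
$\hat\gamma\ge\eta M^2/4$ and $\hat h^\top D\hat h\le-cM^2$. So $S$ occurs on neither of
these legs, and on the second one \eqref{eq:hatsteps} gives
$\E\Delta\hat Y\le-cM^4v^2$. Summing, we find that
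\[
\hat Y\le-c\sqrt M\quad\text{from the end of the second leg onwards.}
\]
If $S>n$, then $|\hat h_n|<M^{-2}$, and \eqref{eq:hat} would make $\hat\gamma_n$
negative. Therefore $S\le n$, and at time $S$,
\[
\hat\gamma\le\varepsilon,\qquad|\hat h|^2\ge c\sqrt M,\qquad|\hat u|\le2B+1 .
\]
For large $M$ this implies $|\hat h|\ge1$ and $|u|\le\mu|h|/(2L)\le|h|/2$. Since
$z=h-u$, we get $v^2\le V^2\le4|h|^2$ and
\[
h^\top m(z)\ge h^\top m(h)-L|h||u|\ge\mu|h|^2/2\ge\mu V^2/8 .
\]
The state at time $S$ thus lies in $\mathcal T_{\mu/8}$. Lemma~\ref{lem:trap} and the
strong Markov property give the claim with $p=p_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
For (ii), fix $\ell$ as in Lemma~\ref{lem:cross}, and take $\bar\gamma\le\ell$ with
$10M\sqrt{\bar\gamma}\le\ell$. When $J=1$ we have $|\theta_k-\theta^*|\le V_k$. So
$T_\ell=\infty$ on the event of that lemma, and the algorithm freezes. We prove (i) in
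three steps. All statements about trajectories hold almost surely.

\medskip\noindent\textit{Step 1: convergence forces $\gamma_k\to0$.} For $\theta$ near
$\theta^*$ and any unit vector $w$, the variable $\xi^\top w$ is bounded, has mean close
to zero, and has second moment at least $c$. Its negative part therefore has expectation
bounded below, so $\xi^\top w\le-c_1$ with conditional probability at least $c_1$, for
some $c_1>0$. Take $w=h/|h|$, or any $w$ if $h=0$. With conditional probability at least
$c_1$,
\begin{equation}\label{eq:kick}
\gamma'\ge\gamma\exp(c_1\eta|h|)\qquad\text{and}\qquad|\Delta z|\ge c_1\gamma .
\end{equation}
By the conditional Borel--Cantelli lemma, $\theta_k\to\theta^*$ implies $\gamma_k\to0$.
It therefore suffices to prove that $\PP(\mathcal C)=0$.

\medskip\noindent\textit{Step 2: on $\mathcal C$, $h_k\to0$.} For large $k$,
\begin{equation}\label{eq:growth}
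|h_k|\le(1+L\gamma_k)|h_{k-1}|+2L\gamma_k ,
\end{equation}
so eventually $|h_k|$ cannot jump upwards over $[1/2,2]$. By Lemma~\ref{lem:annulus} and
\eqref{eq:avoid}, either $h_k\to0$ or $|h_k|\to\infty$. Suppose the latter. Then
$\sum_k\gamma_k=\infty$ by \eqref{eq:growth}. Put $\tilde\gamma_k=\gamma_k\wedge1$ and
$A_n=\sum_{k\le n}\EE[\tilde\gamma_k\mid\mathcal F_{k-1}]$. By \eqref{eq:kick}, the
$k$-th term of $A_n$ is eventually at least $2\gamma_{k-1}$. Hence $A_n\to\infty$ and
\[
\limsup_{n\to\infty}A_n^{-1}\sum_{k\le n}\tilde\gamma_k\le1/2 .
\]
But $\sum_{k\le n}\tilde\gamma_k-A_n$ is a martingale with predictable quadratic
variation at most $A_n$. By the strong law for martingales, the ratio tends to $1$ on
$\{A_n\to\infty\}$. This contradiction proves that $h_k\to0$.

\medskip\noindent\textit{Step 3: the remaining states are repelling.} On $\mathcal C$ we
now have $V_k\to0$. By Lemma~\ref{lem:cross} and \eqref{eq:avoid}, $\gamma_k/V_k^2\to0$.
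Lemma~\ref{lem:trap} then gives $\limsup_kh_k^\top m(z_k)/V_k^2\le0$. Thus, for every
$\varepsilon>0$, the chain eventually remains in
\[
\mathcal R_\varepsilon=\{|\theta-\theta^*|+|h|\le\varepsilon,\ \
\gamma\le\varepsilon V^2,\ \ h^\top m(z)\le\varepsilon V^2\}.
\]
In this set, Lemma~\ref{lem:step} gives the following, where $o(\cdot)$ refers to
$\varepsilon\to0$:
\begin{align*}
\E\Delta\gamma&\ge\gamma\{c|h|^2-o(V^2)\},\qquad|\E\Delta V^2|\le C\gamma V^2,\\
\E\Delta(h^\top Hz)&=\gamma\{-|Hz|^2+O(|h|V)+o(V^2)\}
\le\gamma\{-\tfrac12\mu^2|z|^2+C|h|^2+o(V^2)\}.
\end{align*}
Also $h^\top Hz\le o(V^2)$ there. Define $\Lambda=\gamma-\delta h^\top Hz+\delta^2V^2$.
Choosing first $\delta$ and then $\varepsilon$ small, we have on $\mathcal R_\varepsilon$
\[
\delta^2V^2/2\le\Lambda\le CV^2,\qquad\E\Delta\Lambda\ge c\delta\gamma V^2,\qquad
|\Delta\Lambda|\le C\gamma V\le\Lambda/2 .
\]
Since $1/(1+t)\le1-t+2t^2$ for $|t|\le1/2$, and $\gamma\le\varepsilon V^2$,
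\[
\E\Delta(1/\Lambda)\le\Lambda^{-2}\big(-c\delta\gamma V^2+C\gamma^2/\delta^2\big)\le0
\]
for small $\varepsilon$. Started from any state of $\mathcal R_\varepsilon$ and stopped
on leaving it, $1/\Lambda$ is therefore a nonnegative supermartingale. So the chain
cannot remain in $\mathcal R_\varepsilon$ forever with $V_k\to0$. We conclude that
$\PP(\mathcal C)=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:calibration}}

We use the geometric moment contraction of constant step-size SGD
\citep[Theorem~1 with $p=2$]{li26}. Under Assumptions~\ref{a:convex}
and~\ref{a:smooth}, it states that for $0<\gamma<2\mu/L^2$ the recursion \eqref{eq:sgd}
has a stationary solution $(\theta_k^\circ)$, driven by the same samples, such that
\[
\EE|\theta_k-\theta_k^\circ|^2\le(1-2\mu\gamma+L^2\gamma^2)^k\,
\EE|\theta_0-\theta_0^\circ|^2 ,
\]
and that $\EE|\theta_k^\circ-\theta^*|^2=O(\gamma)$ as $\gamma\to0$. Consequently, for
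fixed $\theta_0$ and $\gamma_0\to0$,
\begin{equation}\label{eq:warm}
\EE|\theta_{n_0}-\theta^*|^2+\frac1{n_0}\sum_{k<n_0}\EE|\theta_k-\theta^*|^2=O(\gamma_0).
\end{equation}
Write $\Gamma(\theta,X)=\nabla g(\theta,X)\nabla g(\theta,X)^\top$ and
\[
\chi(\theta)=\EE\|\nabla^2g(\theta,X)-\nabla^2g(\theta^*,X)\|
+\EE\|\Gamma(\theta,X)-\Gamma(\theta^*,X)\| .
\]
This function tends to zero at $\theta^*$ and is at most $C(1+|\theta-\theta^*|^2)$.
Hence $\chi(\theta)\le\varepsilon+C_\varepsilon|\theta-\theta^*|^2$ for every
$\varepsilon>0$. By \eqref{eq:warm}, replacing $\theta_{k-1}$ by $\theta^*$ in
$\widehat H_j$ and $\widehat\Sigma_j$ changes them by terms that vanish in $L^1$. The law
of large numbers and the continuity of \eqref{eq:crit} give $\widehat\eta_j\to\eta_j^*$
in probability.

Now condition on the preliminary run. If $\alpha<1$, then with probability tending to one
$(\eta_j)$ lies in a fixed compact subset of $\prod_j(0,\eta_j^*)$. By
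Theorem~\ref{thm:sub} and \eqref{eq:warm}, the probability of convergence tends to one.
If $\alpha>1$, then $\eta_j>\eta_j^*$ with probability tending to one, and on that event
Theorem~\ref{thm:super} makes the conditional probability of convergence zero. \qed

\end{document}
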